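# On the existence of correct generalized gradients in deep learning with Lipschitz continuous activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep artificial neural networks (ANNs) are trained with gradients computed by backpropagation. If the activation function is not differentiable, backpropagation needs a rule that assigns a slope to every real number. For activation functions with finitely many kinks, such as the rectified linear unit (ReLU), the left derivative is known to be a correct rule: for every architecture and every compactly supported data distribution it yields limiting Fréchet subgradients of the risk. In this work we ask whether every locally Lipschitz continuous activation function has a correct rule. We fix a closed set $S\subseteq\mathbb R$ and consider all such activation functions that are continuously differentiable outside $S$. We prove that they all have rules yielding limiting Fréchet subgradients if and only if $S$ is countable. For uncountable $S$, they all have rules yielding Clarke subgradients if and only if a medial limit exists. The same holds if the rule only has to give the true gradient on open sets on which the risk is continuously differentiable. Both statements are therefore independent of the ZFC axioms. For finite data sets a correct rule always exists, but in general it cannot be Borel measurable.

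**Contents**

1. Introduction
2. Construction of correct derivative rules
3. Obstructions to correct derivative rules

## 1 Introduction

In supervised learning an ANN is trained by minimizing a risk function, which is the integral of a loss function against the distribution of the data. The search directions come from backpropagation. Where the activation function has no derivative, backpropagation inserts a prescribed number. This number depends only on the argument of the activation function, and not on the architecture or the data.

Dereich, Do, Jentzen, and Weber [6] showed that one such prescription can be correct for all learning problems at once. They consider activation functions that are continuously differentiable outside a finite set $S$, with slopes that are continuous from a common side at the points of $S$. They prove that the resulting generalized gradient is a limiting Fréchet subgradient of the risk [6, Theorem 3.14]. In particular, it equals the gradient on every open set on which the risk is continuously differentiable [6, Theorem 1.1].

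The natural class for subgradients is that of locally Lipschitz continuous functions. This suggests the question studied here: *does every locally Lipschitz continuous activation function admit a correct choice of slopes?* We first introduce the relevant objects, then state the answer in Theorem 1.1, and then discuss it in words.

A *learning problem* consists of numbers $L,\ell_0,\dots,\ell_L\in\mathbb N$, a finite Borel measure $\mu$ on $\mathbb R^{\ell_0}\times\mathbb R^{\ell_L}$ with compact support, and a loss function $H\in C^1(\mathbb R^{\ell_L}\times\mathbb R^{\ell_L}\times\mathbb R^d,\mathbb R)$, where $d=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$. It has *finite data* if $\mu$ has finite support. We write $\theta=(W^1,b^1,\dots,W^L,b^L)\in\mathbb R^d$ with $W^k\in\mathbb R^{\ell_k\times\ell_{k-1}}$ and $b^k\in\mathbb R^{\ell_k}$. For a locally Lipschitz continuous $A\colon\mathbb R\to\mathbb R$, applied componentwise, the realization functions and the risk are given by

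$$X^0=x,\qquad \mathcal N^{k,\theta}(x)=W^kX^{k-1}+b^k,\qquad X^k=A(\mathcal N^{k,\theta}(x)),\tag{1}$$

$$\mathcal L(\theta)=\int H(\mathcal N^{L,\theta}(x),y,\theta)\,\mu(\mathrm dx,\mathrm dy).\tag{2}$$

A *rule* is a locally bounded function $a\colon\mathbb R\to\mathbb R$. Backpropagation with the rule $a$ computes

$$\Delta^L=(\nabla_1H)(\mathcal N^{L,\theta}(x),y,\theta),\qquad \Delta^k=\operatorname{diag}\bigl(a(\mathcal N^{k,\theta}(x))\bigr)(W^{k+1})^\top\Delta^{k+1},\tag{3}$$

where $\nabla_j$ is the gradient in the $j$-th argument. The associated *generalized gradient* is

$$\mathcal G_a(\theta)=\int\Bigl[(\nabla_3H)(\mathcal N^{L,\theta}(x),y,\theta)+\bigl(\Delta^k(X^{k-1})^\top,\Delta^k\bigr)_{k=1}^L\Bigr]\mu(\mathrm dx,\mathrm dy).\tag{4}$$

Let $\mathbb D$ denote the limiting Fréchet subdifferential and $\partial$ the Clarke subdifferential (see Definition 2.1). We call a universally measurable rule $a$

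- *limiting-correct* for $A$ if $\mathcal G_a(\theta)\in(\mathbb D\mathcal L)(\theta)$ for all learning problems and all $\theta$,
- *Clarke-correct* for $A$ if $\mathcal G_a(\theta)\in(\partial\mathcal L)(\theta)$ for all learning problems and all $\theta$, and
- *$C^1$-correct* for $A$ if $\mathcal G_a|_U=\nabla(\mathcal L|_U)$ for all learning problems and all open $U\subseteq\mathbb R^d$ with $\mathcal L|_U\in C^1(U,\mathbb R)$.

Each property implies the next. We add the words *on finite data* if only problems with finite data are considered. In that case no measurability is required of $a$.

**Theorem 1.1.** *Let $S\subseteq\mathbb R$ be closed and let $\mathfrak A$ be the set of all locally Lipschitz continuous $A\colon\mathbb R\to\mathbb R$ with $A|_{\mathbb R\setminus S}\in C^1(\mathbb R\setminus S,\mathbb R)$.*

*(i) The following five statements are equivalent:*

- *(a) The set $S$ is countable.*
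- *(b) Every $A\in\mathfrak A$ has a limiting-correct Borel measurable rule.*
- *(c) Every $A\in\mathfrak A$ has a limiting-correct rule.*
- *(d) Every $A\in\mathfrak A$ has a $C^1$-correct Borel measurable rule.*
- *(e) Every $A\in\mathfrak A$ has a Borel measurable rule that is Clarke-correct on finite data.*

*(ii) If $S$ is uncountable, then the following three statements are equivalent:*

- *(f) Every $A\in\mathfrak A$ has a Clarke-correct rule.*
- *(g) Every $A\in\mathfrak A$ has a $C^1$-correct rule.*
- *(h) There exists a medial limit (see Definition 2.2).*

*(iii) Every $A\in\mathfrak A$ has a rule that is limiting-correct on finite data.*

Theorem 1.1 follows from Theorems 2.6 and 3.10, the main results of Sections 2 and 3.

In the framework of [6], the function $\mathcal G_a$ in (4) is the generalized gradient studied there [6, Proposition 2.14]. A function is universally measurable if it is measurable for the completion of every finite Borel measure. Local boundedness and universal measurability of $a$ are exactly what is needed for the integral in (4) to exist in every learning problem.

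The choice $S=\mathbb R$ covers all locally Lipschitz continuous activation functions. Item (i) says that the existence of a limiting-correct rule extends from finite sets $S$ to countable closed sets, and to no other closed set. No one-sided limits of $A'$ are needed. For example, item (i) applies to $A(z)=z\sin(\log|z|)$, which does not meet the hypotheses of [6, Theorem 3.14] although $S=\{0\}$.

A medial limit is a generalized limit of bounded sequences that commutes with integration. Medial limits exist under the continuum hypothesis [13], and it is consistent with ZFC that none exists [11]. Item (ii) therefore shows the following, provided that ZFC is consistent:

*ZFC neither proves nor refutes that every locally Lipschitz continuous activation function has a rule with which backpropagation returns the true gradient on all open sets on which the risk is continuously differentiable.*

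All negative assertions already hold for one hidden neuron and the mean squared error loss. They use a single nondecreasing activation function that is continuously differentiable outside a compact Lebesgue null set. This function is constructed for the purpose, and the input distributions are concentrated on that null set. We make no negative claim for absolutely continuous input distributions.

### 1.1 Review of related results in the literature

The closest earlier work is [6], which generalizes a result of Jentzen and Riekert [8] for ReLU networks. Both proofs move the biases layer by layer so that all neurons approach their kinks from the same side. Proposition 2.4 below builds on this idea. It replaces one-sided continuity of the slopes by the continuity of translations in $L^1$, which is available for every locally Lipschitz continuous activation function.

Lee, Park, and Aiken [12] prove correctness of automatic differentiation for a single input and piecewise analytic activation functions. Park, Chun, and Lee [16] treat minibatches and shared biases, and give both sufficient conditions and counterexamples. The lexicographic derivatives of Nesterov [14] and the method of Kakade and Lee [9] produce subgradients for more general programs, but they rely on directional derivatives, which Lipschitz functions need not have. Conservative fields [3, 2] describe backpropagation and its expectation through a chain rule along curves. They do not guarantee a subgradient at every point. For a different pathology of averaged Lipschitz functions, the failure of uniform laws of large numbers for subdifferentials, see Tian and Royset [18].

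Medial limits are due to Mokobodzki (see [13]) and Christensen [4]; see also [7, §538]. Nutz [15] uses them to construct one stochastic integral that is valid under many measures at once, and our rule in item (iii) of Theorem 2.6 is in the same spirit. The ultrafilter rule in item (ii) of Theorem 2.6 resembles the classical construction of translation-invariant liftings. Lemma 3.8 uses standard arguments for finitely additive measures (cf. [4, 7]), and Proposition 3.9 adapts the zero–one argument behind Sierpiński's theorem that free ultrafilters are not measurable.

To the best of our knowledge, the existence of correct rules for general Lipschitz activation functions has not been studied before. The counterexamples in the works above concern particular rules, while ours exclude all rules of a given kind.

### 1.2 Organization of this article

In Section 2 we reduce correctness for deep ANNs to a condition on a single neuron and construct the rules in Theorem 1.1. In Section 3 we construct, for every uncountable closed set, an activation function for which every correct rule defines a generalized limit of sequences. We then deduce the negative assertions and prove Theorem 1.1.

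## 2 Construction of correct derivative rules

The main result of this section is Theorem 2.6. Its proof rests on Proposition 2.4, which shows that a rule is correct if it can be approximated by the derivative of $A$ composed with affine maps close to the identity.

### 2.1 Mathematical framework

**Definition 2.1** (Subgradients). Let $f\colon\mathbb R^n\to\mathbb R$ be locally Lipschitz continuous and let $x\in\mathbb R^n$. A vector $p$ is a *Fréchet subgradient* of $f$ at $x$ if $f(x+h)\ge f(x)+\langle p,h\rangle+o(\|h\|)$. The set $(\mathbb Df)(x)$ consists of all limits of Fréchet subgradients at points $x_j\to x$. The set $(\partial f)(x)$ is the convex hull of all limits of gradients at differentiability points $x_j\to x$.

We use the following standard facts; see [5, Sections 2.1 and 2.5] and [17, Chapters 8 and 9].

- The set $(\partial f)(x)$ does not change if the points $x_j$ must avoid a given Lebesgue null set.
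- Its support function is $e\mapsto\limsup_{x'\to x,\,h\searrow0}h^{-1}(f(x'+he)-f(x'))$.
- We have $(\mathbb Df)(x)\subseteq(\partial f)(x)$, and both sets equal $\{\nabla f(x)\}$ if $f$ is $C^1$ near $x$.
- If $g$ is $C^1$ near $x$, then $\mathbb D(f+g)(x)=(\mathbb Df)(x)+\nabla g(x)$.

We also use that a bounded universally measurable function stays universally measurable when it is precomposed with a Borel map or integrated against a Borel probability kernel. Fubini's theorem holds for such integrals [1, Section 7.7].

**Definition 2.2** (Medial limits). Let $Q=[0,1]^{\mathbb N}$ carry the product topology. A *medial limit* is a positive linear functional $M\colon\ell^\infty\to\mathbb R$ such that

(i) $M(\xi)=\lim_n\xi_n$ for every convergent sequence $\xi$,

(ii) $M|_Q$ is universally measurable, and

(iii) $\int M(\xi)\,\rho(\mathrm d\xi)=M\bigl((\int\xi_n\,\rho(\mathrm d\xi))_{n\in\mathbb N}\bigr)$ for every Borel probability measure $\rho$ on $Q$.

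The continuum hypothesis implies that a medial limit exists [13]. Larson [11] proved that, consistently with ZFC, there is no universally measurable finitely additive probability measure on the subsets of $\mathbb N$ that vanishes on singletons. In such a model there is no medial limit. We use these two results only to deduce independence from Theorem 1.1.

**Setting 2.3.** Let $A\colon\mathbb R\to\mathbb R$ be locally Lipschitz continuous. Let $\dot A$ be the locally bounded Borel function that equals $A'$ where $A'$ exists and $0$ elsewhere. For $\tau=(\alpha,\beta)\in\mathbb R^2$ and $\varepsilon>0$ let

$$T_\tau z=(1+\alpha)z+\beta,\qquad B_\varepsilon=\{\tau\in\mathbb R^2\colon\|\tau\|<\varepsilon\}.$$

For every finite Borel measure $\sigma$ on $\mathbb R$ with compact support let

$$\mathcal E(\sigma)=\bigcap_{\varepsilon,Z}\overline{\{\dot A\circ T_\tau\colon\tau\in B_\varepsilon\setminus Z\}},\qquad \mathcal C(\sigma)=\bigcap_{\varepsilon,Z}\overline{\operatorname{conv}}\{\dot A\circ T_\tau\colon\tau\in B_\varepsilon\setminus Z\}.\tag{5}$$

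Here $\varepsilon$ ranges over $(0,\infty)$, $Z$ ranges over the Lebesgue null sets of $\mathbb R^2$, and closures are taken in $L^1(\sigma)$. For every finite signed Borel measure $\nu$ on $\mathbb R$ with compact support let $F_\nu(\tau)=\int A(T_\tau s)\,\nu(\mathrm ds)$.

### 2.2 Reduction from deep ANNs to a single neuron

**Proposition 2.4.** *Assume Setting 2.3 and fix a learning problem and $\theta\in\mathbb R^d$. For $k\in\{1,\dots,L-1\}$ let $\sigma_k$ be the sum over $i\in\{1,\dots,\ell_k\}$ of the images of $\mu$ under $(x,y)\mapsto\mathcal N_i^{k,\theta}(x)$. Let $a$ be a rule that is measurable for the completion of $\sum_k\sigma_k$.*

*(i) If $a\in\mathcal E(\sigma_k)$ for all $k$, then $\mathcal G_a(\theta)\in(\mathbb D\mathcal L)(\theta)$.*

*(ii) If $a\in\mathcal C(\sigma_k)$ for all $k$, then $\mathcal G_a(\theta)\in(\partial\mathcal L)(\theta)$.*

*Proof of Proposition 2.4.* After changing $a$ on a null set of $\sum_k\sigma_k$, we may assume that $a$ is a bounded Borel function. Write $\mathcal G[u_1,\dots,u_{L-1}]$ for the function (4) with the rule $u_k$ in layer $k$. The integrand in (4) is a polynomial in the slopes. It is affine in the slopes of any one layer, and its coefficients are continuous functions of the parameter vector and of $(x,y)$.

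Fix $\varepsilon\in(0,1/2)$. For $\tau_k=(\alpha_k,\beta_k)\in B_\varepsilon$, obtain $\theta(\tau_1,\dots,\tau_{L-1})$ from $\theta$ by replacing $(W^k,b^k)$ with

$$\bigl((1+\alpha_k)W^k,\ (1+\alpha_k)b^k+\beta_k(1,\dots,1)^\top\bigr),\qquad k<L.$$

At this parameter vector, neuron $i$ of layer $k$ receives the input

$$T_{\tau_k}\bigl(\zeta_i^k(\tau_1,\dots,\tau_{k-1},x)\bigr),\qquad\text{where}\quad\zeta_i^k(0,\dots,0,x)=\mathcal N_i^{k,\theta}(x).\tag{6}$$

The functions $\zeta_i^k$ are bounded and Lipschitz continuous in $(\tau_1,\dots,\tau_{k-1})$, uniformly on the support of $\mu$.

Consider the gradients of $\mathcal L$ at the differentiability points of the form $\theta(\tau_1,\dots,\tau_{L-1})$. Let $C_\varepsilon$ be their closure in case (i) and their closed convex hull in case (ii). For $k\in\{0,\dots,L-1\}$ and $\bar\tau=(\tau_{k+1},\dots,\tau_{L-1})$ let

$$g_k(\bar\tau)=\mathcal G[\underbrace{a,\dots,a}_{k},\dot A,\dots,\dot A]\bigl(\theta(0,\dots,0,\bar\tau)\bigr).$$

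We show by induction on $k$ that

$$g_k(\bar\tau)\in C_\varepsilon\quad\text{for almost all }\bar\tau\in B_\varepsilon^{L-1-k}.\tag{7}$$

For $k=L-1$ there is no variable $\bar\tau$, and integration over $\bar\tau$ is to be omitted.

Let $k=0$. If all other variables are fixed, then (6) is a differentiability point of $A$ for almost every value of the shift in that layer. Fubini's theorem and the chain rule therefore show the following for almost all $\bar\tau$: for $\mu$-almost all $(x,y)$, the integrand in (2) is differentiable at $\theta(\bar\tau)$, and backpropagation with $\dot A$ computes its gradient. These integrands are locally Lipschitz continuous in the parameter, uniformly on the support of $\mu$. By dominated convergence, $\mathcal L$ is differentiable at $\theta(\bar\tau)$ with gradient $g_0(\bar\tau)$. This is (7) for $k=0$.

Now let $k\ge1$ and assume (7) for $k-1$. For a Borel rule $u$, placed in layer $k$, put

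$$h(u,\bar\tau)=\mathcal G[a,\dots,a,u,\dot A,\dots,\dot A]\bigl(\theta(0,\dots,0,\bar\tau)\bigr),\qquad \Phi(u)=\int\operatorname{dist}(h(u,\bar\tau),C_\varepsilon)\,\mathrm d\bar\tau .$$

The rule $u$ enters only through the numbers $u(\mathcal N_i^{k,\theta}(x))$, and it does so affinely with bounded coefficients. Hence $\Phi$ is Lipschitz continuous for the norm of $L^1(\sigma_k)$. In case (ii) it is also convex.

We compare $h(\dot A\circ T_\tau,\bar\tau)$ with $g_{k-1}(\tau,\bar\tau)$. The two parameter vectors differ by $O(\|\tau\|)$, and the slopes in layers $1,\dots,k$ coincide. By (6), the slopes of a neuron in a layer $j>k$ have the form $\dot A(\beta_j+z)$ and $\dot A(\beta_j+z')$. Here $z$ and $z'$ are bounded, do not depend on $\beta_j$, and satisfy $|z-z'|=O(\|\tau\|)$ uniformly. Integrating first over $\beta_j$ and using the continuity of translations in $L^1_{\mathrm{loc}}(\mathbb R)$, we obtain

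$$\omega(\tau):=\int\bigl\|h(\dot A\circ T_\tau,\bar\tau)-g_{k-1}(\tau,\bar\tau)\bigr\|\,\mathrm d\bar\tau\longrightarrow0\qquad(\tau\to0).$$

By the induction hypothesis there is a null set $Z$ with $\Phi(\dot A\circ T_\tau)\le\omega(\tau)$ for all $\tau\in B_\varepsilon\setminus Z$. The assumption on $a$ and the properties of $\Phi$ give $\Phi(a)\le\sup_{B_\delta}\omega$ for every $\delta\in(0,\varepsilon)$. Thus $\Phi(a)=0$, which is (7) for $k$.

The case $k=L-1$ of (7) states that $\mathcal G_a(\theta)\in C_\varepsilon$. Let $\varepsilon\searrow0$. In case (i) we find that $\mathcal G_a(\theta)$ is a limit of gradients at points converging to $\theta$. In case (ii), Carathéodory's theorem and the local boundedness of the gradients show that it is a convex combination of such limits. ∎

**Corollary 2.5.** *Assume Setting 2.3. A universally measurable rule $a$ is Clarke-correct if and only if every finite signed Borel measure $\nu$ on $\mathbb R$ with compact support satisfies*

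$$\int a\,\mathrm d\nu\le\limsup_{(\alpha,\beta)\to0,\ h\searrow0}\frac{F_\nu(\alpha,\beta+h)-F_\nu(\alpha,\beta)}h.\tag{8}$$

*Proof of Corollary 2.5.* Let $a$ be Clarke-correct. Take $L=2$, $\ell_0=\ell_1=\ell_2=1$, $H(u,y,\theta)=uy$, and $\mu=\nu^+\otimes\delta_1+\nu^-\otimes\delta_{-1}$. Then $\mathcal L(w,b,v,c)=vF_\nu(w-1,b)+c\,\nu(\mathbb R)$, and the second coordinate of $\mathcal G_a(1,0,1,0)$ is $\int a\,\mathrm d\nu$. The formula for the support function of $(\partial\mathcal L)(1,0,1,0)$ gives (8).

Conversely, assume (8). By Proposition 2.4 it suffices to show that $a\in\mathcal C(\sigma)$ for every $\sigma$. If this fails, the Hahn–Banach theorem gives $\varepsilon>0$, $\gamma\in\mathbb R$, and $f\in L^\infty(\sigma)$ such that $\nu=f\sigma$ satisfies

$$\int\dot A\circ T_\tau\,\mathrm d\nu\le\gamma<\int a\,\mathrm d\nu\qquad\text{for almost all }\tau\in B_\varepsilon .$$

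Integrating in the second coordinate of $\tau$ gives $F_\nu(\alpha,\beta+h)-F_\nu(\alpha,\beta)\le\gamma h$ for almost all $\alpha$, whenever $h>0$ and both arguments lie in $B_\varepsilon$. By continuity this holds for all $\alpha$, which contradicts (8). ∎

### 2.3 Existence results for derivative rules

**Theorem 2.6.** *Assume Setting 2.3, let $S\subseteq\mathbb R$ be closed, and assume $A|_{\mathbb R\setminus S}\in C^1(\mathbb R\setminus S,\mathbb R)$.*

*(i) If $S$ is countable, then $A$ has a limiting-correct Borel measurable rule.*

*(ii) The function $A$ has a rule that is limiting-correct on finite data.*

*(iii) If $M$ is a medial limit, then $a(z)=M\bigl((n(A(z+1/n)-A(z)))_{n\in\mathbb N}\bigr)$ is a Clarke-correct rule.*

*In each case the rule agrees with $A'$ on $\mathbb R\setminus S$.*

*Proof of Theorem 2.6.* For item (i), enumerate $S$ as $s_1,s_2,\dots$. Since $S-S$ is countable, there are $t_n\to0$ with $s_i+t_n\notin S$ for all $i$ and $n$. After passing to a diagonal subsequence, the limits $a(s_i)=\lim_nA'(s_i+t_n)$ exist. Put $a=A'$ outside $S$. Then $a$ is a locally bounded Borel function.

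Let $Z\subseteq\mathbb R^2$ be a null set. As $A'$ is continuous near each point $s_i+t_n$, we can choose $\tau_n\notin Z$ within distance $1/n$ of $(0,t_n)$ such that

$$|\dot A(T_{\tau_n}s_i)-A'(s_i+t_n)|\le1/n\qquad\text{for all }i\le n.$$

Then $\tau_n\to0$, and $\dot A\circ T_{\tau_n}\to a$ pointwise on $\mathbb R$ with locally uniform bounds. Hence $a\in\mathcal E(\sigma)$ for every $\sigma$, and Proposition 2.4 gives item (i).

For item (ii), note that the sets $B_\varepsilon\setminus Z$ in (5) have the finite intersection property. Let $\mathcal U$ be an ultrafilter on $\mathbb R^2$ that contains all of them, and put $a(z)=\lim_{\tau\to\mathcal U}\dot A(T_\tau z)$. This is a rule that agrees with $A'$ outside $S$. If $\sigma$ has finite support and $\delta>0$, then the set

$$\{\tau\colon\|\dot A\circ T_\tau-a\|_{L^1(\sigma)}<\delta\}$$

belongs to $\mathcal U$ and therefore meets every $B_\varepsilon\setminus Z$. Thus $a\in\mathcal E(\sigma)$. For finite data all measures $\sigma_k$ have finite support, so Proposition 2.4 gives item (ii).

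For item (iii), let $a_n(z)=n(A(z+1/n)-A(z))$. These functions are continuous and locally uniformly bounded. Hence $a$ is a universally measurable rule, and it equals $A'$ wherever $A'$ exists. Let $\nu$ be as in Corollary 2.5. Rescale the $a_n$ by one affine map so that they take values in $[0,1]$ on the support of $\nu$, and apply item (iii) of Definition 2.2 to the normalized images of $\nu^+$ and $\nu^-$. This yields

$$\int a\,\mathrm d\nu=M\Bigl(\bigl(\textstyle\int a_n\,\mathrm d\nu\bigr)_n\Bigr)\le\displaystyle\limsup_{n\to\infty}n\bigl(F_\nu(0,1/n)-F_\nu(0,0)\bigr).$$

So (8) holds, and Corollary 2.5 gives item (iii). ∎

## 3 Obstructions to correct derivative rules

The main result of this section is Theorem 3.10. We store a sequence $(f_n(s))_{n\in\mathbb N}$ at each point $s$ of a Cantor set $K$. We then construct an activation function whose slope near $s$ runs through this sequence as one approaches $s$. A correct rule must assign a generalized limit to each stored sequence. Since the generalized gradient is linear in the data distribution, this assignment must commute with integration.

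The main difficulty is that a change of weight or bias may move points of $K$ close to other points of $K$, where different sequences are stored. Subsection 3.1 provides a set $K$ for which this happens only on two short intervals.

### 3.1 Cantor sets with small affine self-intersections

**Lemma 3.1.** *Let $S\subseteq\mathbb R$ be closed and uncountable. Then there is a Cantor set $K\subseteq S$ such that*

*(i) for $0<\|\tau\|\le1/2$ at most two points $s\in K$ satisfy $T_\tau s\in K$,*

*(ii) $K$ is a Lebesgue null set, and*

*(iii) for every $r\in(0,1/2]$ there is $\psi(r)>0$ such that, whenever $r\le\|\tau\|\le1/2$, the set $\{s\in K\colon\operatorname{dist}(T_\tau s,K)<\psi(r)\}$ is covered by two closed intervals of length $2r$.*

*Proof of Lemma 3.1.* Let $P\subseteq S$ be nonempty and perfect. Mycielski's theorem [10, Theorem 19.1] states that, given countably many meager subsets of finite powers of $P$, there is a Cantor set $K\subseteq P$ such that none of them contains a tuple of pairwise distinct points of $K$. A nonzero polynomial cannot vanish on a product of infinite sets, so its zero set is nowhere dense in the corresponding power of $P$. Hence we can choose $K$ algebraically independent over $\mathbb Q$.

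Suppose that $\|\tau\|\le1/2$ and that three distinct points $s_1,s_2,s_3\in K$ have images $t_i=T_\tau s_i\in K$. Then

$$(t_1-t_2)(s_1-s_3)=(t_1-t_3)(s_1-s_2).$$

By algebraic independence, this is a polynomial identity with the points of $K$ as indeterminates. The four factors are nonzero linear forms, and $s_1-s_3$ is not a multiple of $s_1-s_2$. By unique factorization, $t_1-t_3$ is a rational multiple of $s_1-s_3$. Thus $\{t_1,t_3\}=\{s_1,s_3\}$. Since $T_\tau$ is increasing, it fixes $s_1$ and $s_3$, so $\tau=0$. This proves item (i).

By item (i), the sets $K+1/n$, $n\ge2$, have pairwise finite intersections. They have the same Lebesgue measure and lie in one bounded interval. This proves item (ii).

If item (iii) fails, then for every $n$ there are $\tau_n$ with $r\le\|\tau_n\|\le1/2$ and three points of $K$, at mutual distances at least $r$, whose images under $T_{\tau_n}$ lie within $1/n$ of $K$. Passing to a convergent subsequence contradicts item (i). ∎

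### 3.2 An activation function that stores all sequences

**Setting 3.2.** Let $S\subseteq\mathbb R$ be closed and uncountable, let $K$ and $\psi$ be as in Lemma 3.1, and let $\Omega=\{0,1\}^{\mathbb N}$. Fix a homeomorphism from $\Omega^{\mathbb N_0}$ to $K$ and write it as $(u_0,u_1,\dots)\mapsto[u_0,u_1,\dots]$. For $n\in\mathbb N$ let

$$f_n([u_0,u_1,\dots])=\sum_{k=1}^\infty2^{-k}u_n(k),$$

and extend $f_n$ to a uniformly continuous function $\mathbb R\to[0,1]$. For real $t\ge1$ define $f_t$ by linear interpolation in the index, so that $|f_t-f_{t'}|\le|t-t'|$.

Let $R=1+\max_{s\in K}|s|$. Choose $r_j\in(0,1/2]$, $j\in\mathbb N$, recursively such that

$$r_{j+1}\le\min\Bigl\{\psi(r_j),\frac{r_j}{2R}\Bigr\},\qquad |f_n(z)-f_n(z')|\le\frac1j\quad\text{if }n\le j+3\text{ and }|z-z'|\le r_j.\tag{9}$$

Let $\Lambda\colon(0,\infty)\to[1,\infty)$ be continuous and nonincreasing with $\Lambda(r_j)=\sqrt j$. Define

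$$A(z)=\int_0^zf_{\Lambda(\operatorname{dist}(t,K))}(t)\,\mathrm dt,\tag{10}$$

and use the notation of Setting 2.3 for this function $A$.

The integrand in (10) is defined and continuous outside the null set $K$, and it takes values in $[0,1]$. Hence $A$ is nondecreasing, $1$-Lipschitz, and continuously differentiable outside $K$.

**Lemma 3.3.** *Assume Setting 3.2 and let $\nu$ be a finite signed Borel measure on $K$. Then*

$$\limsup_{0\ne\tau\to0}\int\bigl|\dot A(T_\tau s)-f_{\Lambda(\|\tau\|)}(s)\bigr|\,|\nu|(\mathrm ds)\le2\max_{s\in K}|\nu|(\{s\}).$$

*Proof of Lemma 3.3.* Let $r_{j+2}\le\|\tau\|\le r_{j+1}$. By Lemma 3.1 and (9), every $s\in K$ outside two intervals of length $2r_{j+2}$ satisfies

$$r_{j+3}\le\operatorname{dist}(T_\tau s,K)\le|T_\tau s-s|\le R\|\tau\|\le r_j.$$

For such $s$, both $t=\Lambda(\operatorname{dist}(T_\tau s,K))$ and $\Lambda(\|\tau\|)$ lie in $[\sqrt j,\sqrt{j+3}]$. Therefore

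$$\bigl|\dot A(T_\tau s)-f_{\Lambda(\|\tau\|)}(s)\bigr|\le|f_t(T_\tau s)-f_t(s)|+|t-\Lambda(\|\tau\|)|\le\frac1j+\frac3{2\sqrt j}.$$

On the two intervals the integrand is at most $1$. By compactness of $K$, the supremum of $|\nu|(I)$ over intervals $I$ of length $\delta$ tends to $\max_s|\nu|(\{s\})$ as $\delta\searrow0$. The assertion follows as $j\to\infty$. ∎

**Lemma 3.4.** *Assume Setting 3.2, let $\nu$ be an atomless finite signed Borel measure on $K$, let $\chi\in C^1(\mathbb R,\mathbb R)$, and put*

$$F(\tau)=\int\chi(A(T_\tau s))\,\nu(\mathrm ds),\qquad\gamma(t)=\int\chi'(A(s))\,f_t(s)\,(s,1)\,\nu(\mathrm ds)\in\mathbb R^2 .$$

*Then*

*(i) $F$ is $C^1$ on $B_{1/2}\setminus\{0\}$ and $\nabla F(\tau)-\gamma(\Lambda(\|\tau\|))\to0$ as $\tau\to0$,*

*(ii) if $(\gamma(n))_{n\in\mathbb N}$ converges, then $F$ is $C^1$ on $B_{1/2}$ and $\nabla F(0)=\lim_n\gamma(n)$, and*

*(iii) every element of $(\mathbb DF)(0)$ is a cluster point of $\gamma(t)$ as $t\to\infty$.*

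*Proof of Lemma 3.4.* Let $\tau\in B_{1/2}\setminus\{0\}$. By Lemma 3.1, $T_\tau s\notin K$ for $|\nu|$-almost all $s$. Dominated convergence shows that

$$\nabla F(\tau)=\int\chi'(A(T_\tau s))\,\dot A(T_\tau s)\,(s,1)\,\nu(\mathrm ds)$$

and that this expression is continuous at $\tau$. Lemma 3.3 now gives item (i).

The curve $\gamma$ is affine between consecutive integers. Under the assumption of item (ii), $\nabla F(\tau)$ therefore tends to $\lim_n\gamma(n)$ as $\tau\to0$. The mean value theorem gives item (ii).

For item (iii), limits of gradients at points $\tau\ne0$ tending to $0$ are cluster points of $\gamma$ by item (i). Since the set of cluster points is closed, it remains to consider a Fréchet subgradient $q$ of $F$ at $0$. Choose $\varepsilon_k\searrow0$ such that $\gamma(\Lambda(\varepsilon_k))$ converges to some $p$. The inequality $r_{j+1}\le r_j/2$ implies $\Lambda(c\varepsilon)-\Lambda(\varepsilon)\to0$ as $\varepsilon\searrow0$, for every $c>0$. As $\gamma$ is Lipschitz continuous, item (i) and dominated convergence give, for every $h\ne0$,

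$$\frac{F(\varepsilon_kh)-F(0)}{\varepsilon_k}=\int_0^1\langle\nabla F(t\varepsilon_kh),h\rangle\,\mathrm dt\longrightarrow\langle p,h\rangle .$$

Thus $\langle q,h\rangle\le\langle p,h\rangle$ for all $h$, and so $q=p$. ∎

### 3.3 Data distributions that encode sequences

We next attach to each sequence two atomless measures. Certain moments of these measures do not depend on the sequence. This will control the derivative in the inner weight and the quadratic part of the loss.

**Lemma 3.5.** *Assume Setting 3.2 and let $g(s)=(s,1,sA(s),A(s))$. Then there exist $N\in\mathbb N$, vectors $q^1,q^2\in\mathbb R^4$, and Borel kernels $(\kappa^1_\xi)_{\xi\in Q}$, $(\kappa^2_\xi)_{\xi\in Q}$ of atomless probability measures on $K$ such that*

*(i) $f_n=\xi_n$ holds $\kappa^i_\xi$-almost everywhere for all $n>N$, $\xi\in Q$, $i\in\{1,2\}$,*

*(ii) $\int g\,\mathrm d\kappa^i_\xi=q^i$ for all $\xi\in Q$, $i\in\{1,2\}$, and*

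*(iii) the vectors $p^1,p^2\in\mathbb R\times\{1\}$ formed by the first two coordinates of $q^1,q^2$ are linearly independent.*

*Proof of Lemma 3.5.* Choose $s_1,\dots,s_e\in K$ such that $g(s_1),\dots,g(s_e)$ is a basis of $V=\operatorname{span}g(K)$. These points are distinct and $e\ge2$. Choose strictly positive probability vectors $\pi^1,\pi^2$ with $\sum_k\pi^1_ks_k\ne\sum_k\pi^2_ks_k$, and put $q^i=\sum_k\pi^i_kg(s_k)$. Then item (iii) holds.

Let $\iota\colon[0,1]\to\Omega$ be a Borel choice of binary expansions. For $s_k=[u_0,u_1,\dots]$ let $\eta_{k,\xi}$ be the law of

$$[\tilde u_0,u_1,\dots,u_N,\iota(\xi_{N+1}),\iota(\xi_{N+2}),\dots],$$

where $\tilde u_0$ consists of the first $N$ digits of $u_0$ followed by independent fair coin tosses. These measures are atomless, form a Borel kernel in $\xi$, and have the property in item (i).

As $N\to\infty$, the vectors $\int g\,\mathrm d\eta_{k,\xi}\in V$ tend to $g(s_k)$ uniformly in $\xi$. For large $N$ they therefore form, for every $\xi$, a basis of $V$ in which $q^i$ has positive coordinates $\pi^i_k(\xi)$. These coordinates are Borel functions of $\xi$. The measures $\kappa^i_\xi=\sum_k\pi^i_k(\xi)\eta_{k,\xi}$ satisfy items (i) and (ii). The second coordinate in item (ii) shows that they have mass $1$. ∎

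We fix these objects for the rest of the section. For a finite signed Borel measure $\rho$ on $Q$ we write $\rho\kappa^i=\int\kappa^i_\xi\,\rho(\mathrm d\xi)$. A *test measure* is a measure of the form $\nu=\rho_1\kappa^1+\rho_2\kappa^2$. It is atomless and satisfies

$$\int f_n\,g\,\mathrm d\nu=\sum_{i=1}^2q^i\int\xi_n\,\rho_i(\mathrm d\xi)\qquad\text{for all }n>N.\tag{11}$$

Let $\mathfrak P$ be the class of learning problems with $L=2$, $\ell_0=\ell_1=\ell_2=1$, and $H(u,y,\theta)=\frac12(u-y)^2$. We say that a rule is correct *on $\mathfrak P$*, in one of our three senses, if the defining property holds for the problems in $\mathfrak P$. For these problems we write $\theta=(w,b,v,c)$ and $\theta_*=(1,0,1,0)$. For a rule $a$ we put $G_\nu=\int a(s)(s,1)\,\nu(\mathrm ds)$.

**Lemma 3.6.** *Assume Setting 3.2 and let $a$ be a universally measurable rule.*

*(i) If $a$ is $C^1$-correct on $\mathfrak P$, then $G_\nu=\nabla F_\nu(0)$ for every test measure $\nu$ for which $F_\nu$ is $C^1$ near $0$.*

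*(ii) If $a$ is limiting-correct on $\mathfrak P$, then $G_\nu\in(\mathbb DF_\nu)(0)$ for every test measure $\nu$.*

*(iii) If $a$ is Clarke-correct on the problems in $\mathfrak P$ with finite data, then every finitely supported signed measure $\nu$ on $K$ satisfies*

$$\int a\,\mathrm d\nu\le\limsup_{0\ne\tau\to0}\int\dot A\circ T_\tau\,\mathrm d\nu .$$

*Proof of Lemma 3.6.* Let $\nu=\rho_1\kappa^1+\rho_2\kappa^2$. Let $\rho_i'$ be the image of $|\rho_i|$ under $\xi\mapsto(1-\xi_n)_n$, and put $\lambda=\sum_i(|\rho_i|+\rho_i')\kappa^i$. Then $\lambda\ge|\nu|$. By (11), the vector $\int f_ng\,\mathrm d\lambda$ does not depend on $n>N$.

Consider the two problems in $\mathfrak P$ with the data distributions

$$\mu_0=\lambda\otimes\delta_0,\qquad\mu_1=\nu^+\otimes\delta_{-1}+\nu^-\otimes\delta_1+(\lambda-|\nu|)\otimes\delta_0.$$

Denote their risks by $\mathcal L_0,\mathcal L_1$ and their generalized gradients by $\mathcal G^0,\mathcal G^1$. We have

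$$\mathcal L_0(\theta)=\frac{v^2}2\int A(ws+b)^2\,\lambda(\mathrm ds)+vc\int A(ws+b)\,\lambda(\mathrm ds)+\frac{c^2}2\lambda(K).$$

Item (ii) of Lemma 3.4, with $\chi(u)=u^2$ and with $\chi(u)=u$, shows that $\mathcal L_0$ is $C^1$ near $\theta_*$. Under the assumption of item (i) or item (ii) we therefore have $\mathcal G^0(\theta_*)=\nabla\mathcal L_0(\theta_*)$. Moreover,

$$J(\theta):=\mathcal L_1(\theta)-\mathcal L_0(\theta)=vF_\nu(w-1,b)+c\,\nu(K)+\tfrac12|\nu|(K),$$

$$\mathcal G^1(\theta_*)-\mathcal G^0(\theta_*)=\bigl(G_\nu,F_\nu(0),\nu(K)\bigr).\tag{12}$$

In item (i), $\mathcal L_1$ is also $C^1$ near $\theta_*$. Hence (12) equals $\nabla J(\theta_*)$, which gives the assertion.

In item (ii), the sum rule shows that (12) belongs to $(\mathbb DJ)(\theta_*)$. For $v>0$, the first two coordinates of a Fréchet subgradient of $J$ at $(w,b,v,c)$ form $v$ times a Fréchet subgradient of $F_\nu$ at $(w-1,b)$. Passing to the limit gives $G_\nu\in(\mathbb DF_\nu)(0)$.

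For item (iii), let $y>0$ and take $\mu=\nu^+\otimes\delta_{-y}+\nu^-\otimes\delta_y$. For almost all $\theta$ near $\theta_*$, the risk is differentiable and

$$\frac{\partial\mathcal L}{\partial b}(\theta)=yv\int\dot A(ws+b)\,\nu(\mathrm ds)+O(1),$$

where the error is bounded independently of $y$. The second coordinate of $\mathcal G_a(\theta_*)$ is $y\int a\,\mathrm d\nu+O(1)$. Null sets may be ignored in the definition of $\partial\mathcal L$, so Clarke-correctness gives

$$y\int a\,\mathrm d\nu\le y\limsup_{0\ne\tau\to0}\int\dot A\circ T_\tau\,\mathrm d\nu+O(1).$$

Divide by $y$ and let $y\to\infty$. ∎

### 3.4 Derivative rules as generalized limits

We say that a function $m\colon Q\to\mathbb R$ has the *limit property* for a finite signed Borel measure $\rho$ on $Q$ if

$$\int m\,\mathrm d\rho=\lim_{n\to\infty}\int\xi_n\,\rho(\mathrm d\xi)\qquad\text{whenever this limit exists.}\tag{13}$$

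For a universally measurable rule $a$ let $m_i(\xi)=\int a\,\mathrm d\kappa^i_\xi$. The functions $m_1$ and $m_2$ are bounded and universally measurable. They are Borel measurable if $a$ is.

**Proposition 3.7.** *Assume Setting 3.2, let $a$ be a universally measurable rule, and let $i\in\{1,2\}$.*

*(i) If $a$ is $C^1$-correct on $\mathfrak P$, then $m_i$ has the limit property for all $\rho$.*

*(ii) If $a$ is Clarke-correct on the problems in $\mathfrak P$ with finite data, then $m_i$ has the limit property for all finitely supported $\rho$.*

*Proof of Proposition 3.7.* Suppose that the limit in (13) exists, and call it $z$.

For item (i), let $\nu=\rho\kappa^i$. By (11) and Lemma 3.4, $F_\nu$ is $C^1$ near $0$ with $\nabla F_\nu(0)=zp^i$. Lemma 3.6 gives $G_\nu=zp^i$. The second coordinate of this equation reads $\int m_i\,\mathrm d\rho=\int a\,\mathrm d\nu=z$.

For item (ii), let $\rho=\sum_{l=1}^kc_l\delta_{\xi^l}$. Draw independent points $s_{l,j}$, $j\in\mathbb N$, with law $\kappa^i_{\xi^l}$. Almost surely they are pairwise distinct, satisfy $f_n(s_{l,j})=\xi^l_n$ for all $n>N$, and satisfy $J^{-1}\sum_{j\le J}a(s_{l,j})\to m_i(\xi^l)$ as $J\to\infty$. Fix such an outcome and put

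$$\nu_J=\frac1J\sum_{l=1}^k\sum_{j=1}^Jc_l\,\delta_{s_{l,j}}.$$

Then $\int f_t\,\mathrm d\nu_J\to z$ as $t\to\infty$. Lemma 3.3 and item (iii) of Lemma 3.6 give

$$\int a\,\mathrm d\nu_J\le z+\frac2J\max_l|c_l|.$$

As $J\to\infty$ we obtain $\int m_i\,\mathrm d\rho\le z$. The same argument for $-\rho$ gives equality. ∎

**Lemma 3.8.** *Let $m\colon Q\to\mathbb R$ be bounded and universally measurable, and assume that $m$ has the limit property for all finitely supported $\rho$. Then*

*(i) $m$ is not Borel measurable, and*

*(ii) if $m$ has the limit property for all $\rho$, then a medial limit exists.*

*Proof of Lemma 3.8.* Suppose that $m$ is Borel measurable. By (13), $m(\xi)$ does not change when finitely many coordinates of $\xi$ are changed. A Borel subset of $\Omega$ that is invariant under such changes is meager or comeager [10, Theorem 8.47]. Applying this to the sets $\{m<r\}\cap\Omega$, $r\in\mathbb Q$, we find that $m$ equals a constant $c$ on a comeager set $D\subseteq\Omega$.

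Let $k\in\{2,3\}$. The $k$ maps

$$\{1,\dots,k\}^{\mathbb N}\ni\omega\mapsto(\mathbb 1_{\{l\}}(\omega_n))_n\in\Omega,\qquad l\in\{1,\dots,k\},$$

are continuous and open, so the preimages of $D$ are comeager. Hence there are $k$ elements of $D$ whose sum is the constant sequence $\mathbf 1$. Now (13) gives both $2c=1$ and $3c=1$. This contradiction proves item (i).

For item (ii), note that (13) makes $m$ respect all linear relations between elements of $Q$. So $m$ extends to a linear functional $M$ on $\ell^\infty=\operatorname{span}Q$. This functional is bounded and has properties (i) and (ii) of Definition 2.2. If $\rho$ is a probability measure with barycenter $\bar\xi$, then (13) for $\rho-\delta_{\bar\xi}$ gives property (iii).

It remains to achieve positivity. Write $M=M^+-M^-$, where $M^+$ and $M^-$ are the positive functionals determined by $M^+(\xi)=\sup\{M(\xi')\colon0\le\xi'\le\xi\}$ for $\xi\ge0$. Then $M^+$ vanishes on null sequences and $M^+(\mathbf 1)\ge1$. Given $\varepsilon>0$, choose $e\in Q$ with $M(e)\ge M^+(\mathbf 1)-\varepsilon$. With coordinatewise products, every $\xi\in Q$ satisfies

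$$0\le M^+(\xi)-M(e\xi)=M^+((\mathbf 1-e)\xi)+M^-(e\xi)\le M^+(\mathbf 1)-M(e)\le\varepsilon .$$

Each function $\xi\mapsto M(e\xi)$ has properties (ii) and (iii) of Definition 2.2, and these properties pass to uniform limits on $Q$. Hence $M^+/M^+(\mathbf 1)$ is a medial limit. ∎

**Proposition 3.9.** *Assume Setting 3.2. Then no universally measurable rule is limiting-correct on $\mathfrak P$.*

*Proof of Proposition 3.9.* Suppose that $a$ is such a rule. It is then $C^1$-correct on $\mathfrak P$, so $m_1$ and $m_2$ have the limit property by Proposition 3.7. By Lemmas 3.4 and 3.6, for every test measure $\nu$ the vector $G_\nu$ is a cluster point as $t\to\infty$ of

$$\gamma_\nu(t)=\int f_t(s)(s,1)\,\nu(\mathrm ds).$$

For $\nu=\kappa^i_\xi$, (11) shows that this curve eventually lies in $\mathbb Rp^i$. Comparing second coordinates gives

$$G_{\kappa^i_\xi}=m_i(\xi)\,p^i.\tag{14}$$

For $u\in\Omega$ let

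$$\xi^1(u)=(u_1,u_1,u_2,u_2,u_3,\dots),\qquad\xi^2(u)=(u_1,u_2,u_2,u_3,u_3,\dots).$$

The function $u\mapsto m_i(\xi^i(u))$ is measurable for the completed coin-tossing measure, and it is invariant under changes of finitely many digits. By the zero–one law it is almost surely constant. Flipping all digits preserves the measure and, by (13), replaces the value $z$ by $1-z$. So the constant is $1/2$.

Fix $u$ with $m_1(\xi^1(u))=m_2(\xi^2(u))=1/2$, and let $\nu=\kappa^1_{\xi^1(u)}+\kappa^2_{\xi^2(u)}$. By (14), $G_\nu=\frac12(p^1+p^2)$ is the center of the nondegenerate parallelogram $[0,1]p^1+[0,1]p^2$.

On the other hand, for $n>N$ the point $\gamma_\nu(n)=\xi^1_n(u)p^1+\xi^2_n(u)p^2$ is a vertex of this parallelogram. From $n$ to $n+1$ at most one of the two coefficients changes. Hence $\gamma_\nu(t)$ lies on the boundary of the parallelogram for all $t\ge N+1$. The center is therefore not a cluster point, which is a contradiction. ∎

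### 3.5 Non-existence results for derivative rules

**Theorem 3.10.** *Let $S\subseteq\mathbb R$ be closed and uncountable. Then there exist a compact Lebesgue null set $K\subseteq S$ and a nondecreasing $1$-Lipschitz function $A\colon\mathbb R\to\mathbb R$ with $A|_{\mathbb R\setminus K}\in C^1(\mathbb R\setminus K,\mathbb R)$ such that, for the class $\mathfrak P$ of problems with one hidden neuron and the mean squared error loss,*

*(i) no universally measurable rule is limiting-correct on $\mathfrak P$,*

*(ii) no Borel measurable rule is $C^1$-correct on $\mathfrak P$,*

*(iii) no Borel measurable rule is Clarke-correct on the problems in $\mathfrak P$ with finite data, and*

*(iv) some universally measurable rule is $C^1$-correct on $\mathfrak P$ if and only if a medial limit exists.*

*Proof of Theorem 3.10.* Take $K$ and $A$ from Setting 3.2. Item (i) is Proposition 3.9. Items (ii) and (iii) follow from Proposition 3.7 and item (i) of Lemma 3.8. In item (iv), a $C^1$-correct rule yields a medial limit by Proposition 3.7 and item (ii) of Lemma 3.8. The converse follows from item (iii) of Theorem 2.6. ∎

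*Proof of Theorem 1.1.* Item (i) of Theorem 2.6 shows that (a) implies (b), and (b) implies (c), (d), and (e). If $S$ is uncountable, then the function $A$ in Theorem 3.10 belongs to $\mathfrak A$ and shows that (c), (d), and (e) all fail. This proves item (i).

Statement (h) implies (f) by item (iii) of Theorem 2.6, and (f) implies (g). For uncountable $S$, (g) implies (h) by item (iv) of Theorem 3.10. This proves item (ii). Item (iii) is item (ii) of Theorem 2.6. ∎
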